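# On shortlisting the maximum rank biclique in a bipartite graph: an exponent that is tight under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank of a biclique with $x$ rows and $y$ columns is $x(1/\gamma)^y$. Shaham, Yu and Li gave a Monte Carlo algorithm that returns a list containing a maximum rank biclique. Its guarantee is polynomial when that biclique holds a constant fraction of the $m$ rows. We determine how quickly such a list can be produced when the biclique is only promised to hold $m^\tau$ rows, for fixed rational $0<\gamma<1$ and $0\le\tau<1$. We give an explicit exponent $E=E_\gamma(\tau)$, with $E_\gamma(0)=1/(1-\gamma)$, and a randomized algorithm that lists candidate column sets in time $m^E\,\mathrm{poly}(n,\log m)$, where $n$ is the number of columns. Under the randomized Strong Exponential Time Hypothesis (SETH), no smaller exponent is possible. Unconditionally, at most $m^E$ bicliques with at least $m^\tau$ rows cannot be improved by adding columns, and this exponent is also sharp. Selecting the best member of the list costs at most a further factor of $m$.

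**Keywords**—*Biclique; Subspace clustering; Spread families; Fine-grained complexity; Graph mining*

## 1 Introduction.

Many mining tasks look for a large block of ones in a boolean matrix, that is, for a biclique in a bipartite graph. If the rows are customers and the columns are products, such a block is a group of customers together with products that all of them bought. Longer product lists have fewer buyers, so an objective must set a rate of exchange between the two sides.

**DEFINITION 1.** *Let $X$ be an $[m\times n]$ boolean matrix, $m\ge2$, and fix $0<\gamma<1$. For $J\subseteq[n]$, let $I(J)$ be the set of rows that have a one in every column of $J$. The **rank** of the biclique $(I(J),J)$ is $\mu(J)=|I(J)|\gamma^{-|J|}$. The set $J$ is:*

- ***optimal** if it has maximum rank among all subsets of $[n]$;*
- ***stable** if $I(J)\neq\emptyset$ and $\mu(J')\le\mu(J)$ for all $J'\supseteq J$;*
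- ***$\tau$-large** if $|I(J)|\ge m^\tau$.*

Every optimal set is stable, and every stable set is $0$-large.

The BSC algorithm of Shaham, Yu and Li [16] repeatedly draws a seed of about $\log(2n)/\log(1/\gamma)$ rows and keeps their common columns. Suppose that an optimal biclique has $\alpha m$ rows, where $\alpha=m^{\tau-1}$. Their analysis then calls for roughly
$$m^{(1-\tau)\log(2n)/\log(1/\gamma)}$$
iterations, each costing $\mathcal O(mn)$. This exponent grows with $n$. We show that it can be replaced by the following constant. Throughout, $\varepsilon=1-\gamma$ and $h(p)=-p\ln p-(1-p)\ln(1-p)$.

**DEFINITION 2.** *For $0<p<1$, put*
$$\varphi(p)=-\varepsilon p\ln p-(1-\varepsilon p)\ln(1-\varepsilon p),\qquad \tau(p)=\frac{\gamma p\ln(1/\gamma)}{\varphi(p)}.$$
*The **exponent** is given by $E_\gamma(\tau(p))=h(p)/\varphi(p)$ and $E_\gamma(0)=1/\varepsilon$.*

The function $-(1-z)\ln(1-z)$ is concave and vanishes at $0$, so $\varphi(p)/p$ decreases strictly from $\infty$ to $\gamma\ln(1/\gamma)$. Hence $\tau(p)$ increases from $0$ to $1$, and $E_\gamma$ is well defined on $[0,1)$. It is continuous, including at $0$, and tends to $0$ as $\tau\to1$.

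Table 1: The exponent for $\gamma=1/2$ (rounded).

| $p$ | $\to0$ | 0.1 | 0.5 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|
| $\tau$ | 0 | 0.21 | 0.45 | 0.65 | 0.83 | 0.98 |
| $E_\gamma(\tau)$ | 2 | 1.98 | 1.78 | 1.40 | 0.86 | 0.16 |

We fix rational $\gamma\in(0,1)$ and $\tau\in[0,1)$ and write $E=E_\gamma(\tau)$. Hidden constants may depend on $\gamma$ and $\tau$, and algorithms have random access to $X$. We prove three results.

1. **Counting.** There are at most $m^E$ stable $\tau$-large sets. One iteration of a modified BSC finds any given one with probability at least $m^{-E}$ (Theorem 3.1). For every $\delta>0$, some matrices have $m^{E-\delta}$ such sets (Theorem 4.1).
2. **Shortlisting.** In time $m^En^4\,\mathrm{polylog}(mn)$ one can produce a list of column sets which, with probability at least 0.5, contains all of them (Theorem 3.2).
3. **Hardness.** Under randomized SETH, time $m^{E-\delta}n^{\mathcal O(1)}$ does not suffice to produce a list containing even one optimal set. This holds even if all optimal sets are promised to be $\tau$-large (Theorem 4.2).

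Section 2 places these results among earlier ones. Section 3 develops the algorithms, and Section 4 constructs the matching examples. Section 5 describes what remains open.

## 2 Related Work.

The relevant literature falls into three groups: (i) algorithms for the rank objective; (ii) bounds on the number of patterns; and (iii) conditional lower bounds.

In the first group, Procopiuc et al. [15] introduced the rank and the method of random seeds for projective clustering. Olson and Lyons [13] reduced the seed size and obtained run-time $\mathcal O(mn^{1+\log\alpha/\log\gamma})$ in our notation. BSC [16] has a bound of the same form for bicliques. Yiu and Mamoulis [17] search for the best rank by branch-and-bound over itemsets. We know of no published bound that is polynomial when $\alpha$ is polynomially small, and of no published lower bound on the exponent.

In the second group, a set $J$ is stable exactly when the rows containing it, with $J$ removed, form a $(1/\gamma)$-spread family, as in the work on sunflowers by Alweiss et al. [1]. Passing to such a subfamily is a standard step there. Theorem 3.1 bounds the number of ways to take that step. Requiring stability only against one added column gives, essentially, the tolerance closed itemsets of Cheng et al. [4]. That weaker condition admits no polynomial bound (Remark 3).

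The value $1/(1-\gamma)$ is familiar from uniform hypergraphs. By the Kruskal–Katona theorem or Shearer's lemma [5], $m$ edges of size $r$ span $\mathcal O(m^{s/r})$ cliques of size $s$. Geerts et al. [7] use Kruskal–Katona to bound the number of candidate itemsets. Marx [11] uses Shearer's lemma to enumerate occurrences of a prescribed hypergraph, and Ngo et al. [12] attain such bounds for database joins. Our sampler is in the spirit of join sampling [3], which decides one coordinate at a time with probabilities derived from a counting inequality. Those results fix the pattern being sought, whereas the rows of a stable biclique may form any spread pattern, of unbounded size. Buzmakov et al. [2] also build patterns one column at a time.

In the third group, SETH originates with Impagliazzo and Paturi [9]. We borrow the encoding of blocks of variables by subsets of a fixed size from the hitting set reduction of Cygan et al. [6].

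## 3 Finding Stable Bicliques.

Subsection 3.1 describes the sampler and Subsection 3.2 bounds its success probability. Subsection 3.3 shows how to run many iterations together without scanning all rows in each.

**3.1 The Reseeding Algorithm.** Algorithm 1 keeps a weight on each row. It has a real parameter $A>1$, which Lemma 3.2 sets as a function of $\gamma$ and $\tau$.

---

**Algorithm 1**: One iteration of the reseeding algorithm.

**Input:** $X$, an $[m\times n]$ boolean matrix.
**Output:** A biclique.

```
1: J ← ∅;  u_i ← 1/m for every row i;
2: for j ← 1, ..., n do
3:    x ← (Σ_i u_i X_ij) / (Σ_i u_i);   θ ← x^(A−1);
4:    with probability x^A               // accept the column
5:       add j to J;  u_i ← u_i · θ X_ij for every i;
6:    otherwise                          // reject the column
7:       u_i ← u_i · (1 − θ X_ij) for every i;
8: return (I(J), J);
```

---

Let $U=\sum_iu_i$. Acceptance multiplies $U$ by $x^A$, and rejection multiplies it by $1-x^A$. Thus **$U$ always equals the probability of the decisions made so far**.

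REMARK 1. For integer $A$, line 4 amounts to drawing $A$ rows independently in proportion to their weights, and accepting if all have a one. This is the column test of BSC, with a seed of constant size that is drawn afresh for every column.

REMARK 2. We treat the minimum number of rows as a promise about the optimum. Lemma 3.1 of [16] needs the same reading, since it compares the optimum with a biclique that may fall below the minimum. A minimum number of columns may be imposed as a true constraint, because a set of maximum positive rank subject to it is still stable.

**3.2 Success Probability of the Algorithm.**

**THEOREM 3.1.** *For a suitable $A$, Algorithm 1 returns any given stable $\tau$-large set with probability at least $m^{-E}$. Consequently, there are at most $m^E$ such sets.*

*Proof.* Fix such a set $J$, and let $I=I(J)$. For $j\notin J$, let $c_j$ be the fraction of the rows of $I$ that have a one in column $j$. We first bound these fractions and prove an inequality for a single column. We then follow a potential along the decisions that lead to $J$.

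**LEMMA 3.1.** *Every $c_j$ is at most $\gamma$, and $\prod_{j\notin J}\gamma^{c_j}\ge1/|I|$.*

*Proof.* The first claim restates $\mu(J\cup\{j\})\le\mu(J)$. For the second, let row $i\in I$ have $e_i$ ones outside $J$. Adding all of those columns to $J$ leaves at least one row, so stability gives $\gamma^{-e_i}\le|I|$. The average of $e_i$ over $I$ is $\sum_{j\notin J}c_j$. ■

**LEMMA 3.2.** *There are $A>1$ and $\kappa\in[0,1]$, depending only on $\gamma$ and $\tau$, such that $A(1-(1-\kappa)\tau)=E$ and*
$$(1-x^{A-1})^c\ \ge\ \gamma^{\kappa c}\,(1-x^A)^{1-1/A}\qquad(0\le x<1,\ \ 0\le c\le\gamma).\tag{1}$$

*Proof.* After taking logarithms, (1) is affine in $c$, and it holds at $c=0$. It therefore suffices to treat $c=\gamma$.

If $\tau=0$, take $A=1/\varepsilon$ and $\kappa=1$. Then $1-1/A=\gamma$. With $z=x^A$, (1) reduces to $1-z^\gamma\ge\gamma(1-z)$, which follows from the concavity of $z^\gamma$.

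Otherwise $\tau=\tau(p)$ for some $p\in(0,1)$. Put
$$x_0=1-\varepsilon p,\qquad A=\frac{\ln(1-p)}{\ln x_0}.$$
Then $x_0^A=1-p$. Also $A>1/\varepsilon$, because $\ln(1-\varepsilon p)>\varepsilon\ln(1-p)$. Consider
$$F(x)=\gamma\ln(1-x^{A-1})-(1-1/A)\ln(1-x^A).$$
On $(0,1)$,
$$F'(x)=\frac{(A-1)x^{A-2}\,(x-\gamma-\varepsilon x^A)}{(1-x^{A-1})(1-x^A)}.$$
The function $x-\gamma-\varepsilon x^A$ is strictly concave and vanishes at $x_0$ and at $1$. Hence $F$ attains its minimum on $[0,1)$ at $x_0$. Define $\kappa$ by $F(x_0)=\kappa\gamma\ln\gamma$. This gives (1), and $\kappa\ge0$ since $F(x_0)\le F(0)=0$.

Substituting $1-x_0^A=p$ and $1-x_0^{A-1}=\gamma p/x_0$ yields
$$(1-\kappa)\gamma\ln(1/\gamma)=-\gamma\ln x_0-(\varepsilon-1/A)\ln p.$$
The right side is positive, so $\kappa<1$. Finally, $\varphi(p)=-\varepsilon p\ln p-x_0\ln x_0$ and $x_0-\gamma p=1-p$. Therefore
$$A\big(\varphi(p)-(1-\kappa)\gamma p\ln(1/\gamma)\big)=-A(1-p)\ln x_0-p\ln p=h(p).$$
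Dividing by $\varphi(p)$ gives the required identity. ■

Now follow the decisions that lead to $J$. Let $G$ be the geometric mean of the weights $u_i$ over $i\in I$, and let
$$\Psi=G/U^{1-1/A}.$$
Initially $\Psi=1/m$. The inequality of arithmetic and geometric means gives $U\ge|I|G$, that is,
$$U\ge(|I|\,\Psi)^A.\tag{2}$$

Assume inductively that the weights on $I$ are positive when column $j$ is reached.

- If $j\in J$, then $x>0$. Acceptance multiplies $G$ by $x^{A-1}$ and $U$ by $x^A$, so $\Psi$ is unchanged.
- If $j\notin J$, then $x<1$, since $c_j<1$. Rejection multiplies $G$ by $(1-x^{A-1})^{c_j}$ and $U$ by $1-x^A$. By (1), $\Psi$ is multiplied by at least $\gamma^{\kappa c_j}$.

In both cases the weights on $I$ stay positive. By Lemma 3.1, the final potential is at least $|I|^{-\kappa}/m$. The probability of returning $J$ is the final value of $U$, and (2) gives
$$U\ge\big(|I|^{1-\kappa}/m\big)^A\ge m^{-A(1-(1-\kappa)\tau)}=m^{-E}.$$
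The probabilities of distinct outputs sum to at most one, which proves the counting bound. □

REMARK 3. The analysis in [16] derives its seed size from the first claim of Lemma 3.1 alone. The second claim is essential for a polynomial bound. Index the rows and columns by $\mathbb F_2^d$, and place a one at every orthogonal pair. Every subspace $J$ has $c_j=1/2$ for all $j\notin J$, and there are $m^{\Omega(\log m)}$ subspaces.

**3.3 Run-time.** An iteration takes $\mathcal O(mn)$ real operations. By Theorem 3.1, $\lceil m^E\rceil$ iterations find a given stable $\tau$-large set with probability at least $1-1/e$. Alternatively, one can explore both decisions at every column and abandon a branch once $U<m^{-E}$. At most $m^E$ branches survive at each depth. This finds all such sets deterministically, with their ranks, in $\mathcal O(m^{E+1}n)$ real operations.

To remove the extra factor of $m$ from the listing, Algorithm 2 represents the weights by a population of sampled rows. Let $\nu$ be the following distribution on $\mathbb R^n$. Choose a row $i$ uniformly. Then, independently for each $j$, let $z_j$ be uniform in $(0,1)$ if $X_{ij}=1$, and let $z_j=2$ otherwise.

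---

**Algorithm 2**: Reseeding with a population of size $K$.

**Input:** $X$, an $[m\times n]$ boolean matrix.
**Output:** A list of column sets.

```
1: draw K independent points from ν;
2: place them in one group, with label ∅;
3: for j ← 1, ..., n do
4:    foreach nonempty group do
5:       y ← the fraction of its points with z_j < 1;
6:       θ ← y^(A−1);
7:       split it into the points with z_j ≤ θ, whose label gains j,
         and the remaining points, whose label is unchanged;
8: return the labels of the nonempty groups;
```

---

The thresholds depend on the sample, but each group is the intersection of the sample with an axis-parallel box. Such boxes have VC-dimension $2n$. We apply to them the sampling theorem of Li, Long and Srinivasan [10], in the form given by Har-Peled and Sharir [8].

*There is an absolute constant $C$ with the following property. Let $0<\eta,\rho\le1/2$, and let $\hat\nu$ be the empirical distribution of $K\ge Cn\ln(1/\rho)/(\eta^2\rho)$ independent points from $\nu$. With probability at least 0.9, every axis-parallel box $R$ satisfies*
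$$|\hat\nu(R)-\nu(R)|\le\eta\max\{\nu(R),\rho\}.\tag{3}$$

**THEOREM 3.2.** *For a suitable $K=\mathcal O(m^En^3\log m)$, the output of Algorithm 2 contains all stable $\tau$-large sets with probability at least 0.5. The run-time is $m^En^4\,\mathrm{polylog}(mn)$.*

*Proof.* Set $\eta=1/(8An)$ and $\rho=m^{-E}/(2A)$, and fix a sample satisfying (3). Let $J$ be stable and $\tau$-large, with $I$ and $c_j$ as before.

Follow the boxes $R$ that correspond to the decisions leading to $J$. Let $u_i$ be the probability that a fresh point from $\nu$ comes from row $i$ and lies in $R$. Define $U=\nu(R)$, $G$ and $\Psi$ from these weights. Given its row, a fresh point has independent coordinates. Hence the weights change as in lines 5 and 7 of Algorithm 1, with $\theta=y^{A-1}$.

We show by induction that, after $j$ columns,
$$\Psi\ \ge\ \frac{e^{-4\eta j}}{m}\prod_{l\le j,\ l\notin J}\gamma^{\kappa c_l}.\tag{4}$$
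By (2) and Lemmas 3.1 and 3.2, any weights satisfying (4) have
$$U\ge e^{-4\eta nA}m^{-E}\ge m^{-E}/2=A\rho.\tag{5}$$
By (3), the corresponding group is then nonempty. So (4) for $j=n$ implies that $J$ is listed.

The case $j=0$ is immediate. Suppose (4) holds after $j-1$ columns. Let $U_1=xU$ and $U_0=(1-x)U$ be the masses of the boxes $R\cap\{z_j<1\}$ and $R\cap\{z_j>1\}$. Hats denote empirical masses, so $y=\hat U_1/\hat U$.

A step with the exact threshold $x^{A-1}$ would preserve (4), by the proof of Theorem 3.1. Its resulting total weight would therefore satisfy (5). We use this to bound the total weight $U'$ after the actual step.

*Case $j\in J$.* We have $U_1\ge x^AU\ge A\rho$. Thus $\hat U_1\ge(1-\eta)U_1$, and $y>0$. Put $q=y^A$. Then
$$q\hat U=\theta\hat U_1\ge(1-\eta)\theta U_1=(1-\eta)U'.$$
The step multiplies $G$ by $\theta=q^{1-1/A}$.

*Case $j\notin J$.* Since $1-x^A\le A(1-x)$, we have $U_0\ge(1-x^A)U/A\ge\rho$. Thus $\hat U_0\ge(1-\eta)U_0$, and $y<1$. Also $\hat U_1\ge(1-\eta)U_1-\eta\rho$, and $U'=U_0+(1-\theta)U_1\ge\rho$. Put $q=1-y^A$. Then
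$$q\hat U=\hat U_0+(1-\theta)\hat U_1\ge(1-\eta)U'-\eta\rho\ge(1-2\eta)U'.$$
By (1) applied to $y$, the step multiplies $G$ by at least $\gamma^{\kappa c_j}q^{1-1/A}$.

In both cases $\hat U\le(1+\eta)U$, so
$$U'\le\frac{1+\eta}{1-2\eta}\,qU\le e^{4\eta}qU.$$
Together with the change in $G$, this proves (4). The event (3) does not depend on $J$, so the conclusion holds for all such $J$ at once.

The algorithm makes $Kn$ comparisons with thresholds. A threshold for column $j$ is independent of the uniform variables used in that column. Hence precision of $\mathcal O(\log(Kn))$ bits decides all comparisons correctly with probability at least 0.9. The constant $A$ and each threshold can be computed to that precision in $\mathrm{polylog}(mn)$ time. The stated run-time and success probability follow. □

## 4 Lower Bounds.

We now show that the exponent in both theorems is the best possible. A single random matrix model gives both bounds. Subsection 4.1 uses it to count stable sets, and Subsection 4.2 uses it to encode satisfiability.

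### The Random Matrix Model.

Fix integers $0<a<b$ and $d\ge1$, and put $p=a/b$. For a large integer $t$, let
$$n=bt,\qquad s=at,\qquad r=\lceil\varepsilon s\rceil+1,\qquad m=\left\lceil n^4\gamma^{r-s}\binom nr\Big/\binom sr\right\rceil.$$
Let $\mathcal F$ be a family of nonempty subsets of $[n]$, each of size at most $d$. Call a set *free* if it contains no member of $\mathcal F$. We require that no free set has more than $s$ elements.

The $m$ rows are generated independently. For each row, draw a uniformly random $r$-subset $Z$ of $[n]$. If $Z$ is free, the row has zeros exactly on $Z$. Otherwise the whole row is zero.

By Stirling's formula, as $t\to\infty$,
$$\frac{\ln m}{n}\to h(\varepsilon p)-p\,h(\varepsilon)+\gamma p\ln(1/\gamma)=\varphi(p),\qquad\frac{\ln\gamma^{r-s}}{\ln m}\to\tau(p).\tag{6}$$
The value of $m$ is just large enough for the intended bicliques to outrank single rows by a polynomial factor in $n$.

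**LEMMA 4.1.** *With probability $1-o(1)$ as $t\to\infty$, uniformly in $\mathcal F$:*

1. *The complement of every free $s$-set is stable and has at least $\gamma^{r-s}$ rows. Its rank is at least $1-1/n$ times the maximum.*
2. *If a free $s$-set exists, then every optimal set is the complement of one.*

*Proof.* Let $f(j)=\binom jr\gamma^j$. For $j>r$,
$$\frac{f(j)}{f(j-1)}=\frac{\gamma j}{j-r}=1+\frac{r-\varepsilon j}{j-r}.\tag{7}$$
Since $1\le r-\varepsilon s<2$, we obtain three estimates.

- For $r<j\le s$, the ratio is at least $1+1/(n-1)$. Hence $f(j)\le(1-1/n)f(s)$ for all $j<s$.
- For $j>s$, the ratio is at most $1+2/(s-r)$, and it exceeds one only if $j<s+2/\varepsilon$. Hence $f(j)\le(1+\mathcal O(1/n))f(s)$ for all $j$.
- At $j=n$, the ratio tends to $\gamma/(1-\varepsilon p)<1$. Hence $f(n)\le(1-\Omega(1))f(s)$.

Put $D=m\binom sr/\binom nr\ge n^4\gamma^{r-s}$. For $S\subseteq[n]$, define
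$$W(S)=|I([n]\setminus S)|\,\gamma^{|S|-s}/D.$$
This is the rank of $[n]\setminus S$ times a factor that does not depend on $S$.

For $S\ne[n]$, a row is counted exactly when its set $Z$ is free and contained in $S$. Thus $\mathbb E\,W(S)\le f(|S|)/f(s)$, with equality if $S$ is free. For $S=[n]$, we have $W(S)=f(n)/f(s)$.

Suppose that $S\neq[n]$ has at least $r$ elements and contains some $T\in\mathcal F$. A random $r$-subset of $S$ contains $T$ with probability at least $((r-d)/n)^d$, which is bounded below by a positive constant. In this case $\mathbb E\,W(S)\le(1-\Omega(1))f(|S|)/f(s)$.

Every set that is not a free $s$-set is either smaller than $s$ or not free. Combining the estimates, for large $t$,
$$\mathbb E\,W(S)=1\ \text{ for free $s$-sets},\qquad \mathbb E\,W(S)\le1-1/n\ \text{ for all other sets}.$$

If $|S|<r$, then $W(S)=0$. Otherwise $W(S)$ is a sum of independent terms in $[0,n^{-4}]$, since $\gamma^{|S|-s}\le\gamma^{r-s}$. Its variance is therefore at most $n^{-4}$, and Bernstein's inequality gives
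$$\Pr\big[\,|W(S)-\mathbb E\,W(S)|\ge1/(3n)\,\big]\le2e^{-n^2/20}.$$
Take a union bound over the $2^n$ sets. With probability $1-o(1)$, every free $s$-set has $|W(S)-1|<1/(3n)$, and every other set has $W(S)<1-2/(3n)$.

This proves claim 2 and the estimate on the rank. It also proves stability, because a proper subset of an $s$-set is not an $s$-set. Finally, the complement of a free $s$-set has at least $D/2\ge\gamma^{r-s}$ rows. ■

**Choice of parameters.** Given $0<\delta<E$, put $\ell=\lfloor\log_2\binom ba\rfloor$, with $a$ and $b$ chosen so that
$$\tau(p)>\tau\qquad\text{and}\qquad\frac{\ell\ln2}{b\,\varphi(p)}>E-\delta/2.\tag{8}$$
To achieve this, use the continuity of $E_\gamma$ to choose a rational $p$ with $\tau(p)>\tau$ and $h(p)/\varphi(p)>E-\delta/2$. Then scale up $a$ and $b$, so that $(\ell\ln2)/b$ approaches $h(p)$. By (6) and (8), the sets in claim 1 of Lemma 4.1 are $\tau$-large for large $t$.

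Partition $[n]$ into $t$ cells of size $b$. In each cell, designate $2^\ell$ of the $a$-subsets as *code words*. Let $\mathcal F_0$ consist of all $(a+1)$-subsets of cells, together with the $a$-subsets of cells that are not code words. For any $\mathcal F\supseteq\mathcal F_0$, a free set has at most $s$ elements, and a free $s$-set consists of one code word from each cell.

**4.1 The Number of Stable Bicliques.**

**THEOREM 4.1.** *For every $0<\delta<E$, there are matrices with arbitrarily large $m$ and with $n=\mathcal O_\delta(\log m)$ that have at least $m^{E-\delta}$ stable $\tau$-large sets. Each of these sets has rank at least $1-1/n$ times the maximum.*

*Proof.* Apply Lemma 4.1 with $\mathcal F=\mathcal F_0$ and $d=a+1$. There are $2^{\ell t}$ free $s$-sets. By (6) and (8), this exceeds $m^{E-\delta}$ for large $t$. □

It follows that no sampler, whatever its run-time, can improve the exponent of the probability in Theorem 3.1.

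REMARK 4. For $\tau=0$, the sets can all be made exactly optimal. Fix $r$, and take as rows the complements of all $r$-subsets of $[n]$. The rank of $[n]\setminus S$ is proportional to $f(|S|)$, which by (7) is maximized at $s=\lfloor r/\varepsilon\rfloor$. As $n\to\infty$, there are at least $\binom ns=m^{s/r-o(1)}$ optimal sets, and $s/r>1/\varepsilon-1/r$.

**4.2 The Time to Shortlist an Optimal Biclique.** Theorem 4.1 leaves open whether an algorithm could reach one optimum while ignoring most stable sets. We exclude this under **randomized SETH**: for every $\zeta<1$, there is a $k$ such that no bounded-error randomized algorithm decides $k$-SAT on $v$ variables in time $\mathcal O(2^{\zeta v})$.

**THEOREM 4.2.** *Assume randomized SETH, and let $0<\delta<E$. No randomized algorithm with run-time $m^{E-\delta}n^{\mathcal O(1)}$ has the following guarantee: on every matrix whose optimal sets are all $\tau$-large, it outputs a list of column sets that contains an optimal set with probability at least 0.5.*

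*Proof.* Suppose such an algorithm exists. Fix $a$, $b$ and $\ell$ as in (8). These depend only on $\gamma$, $\tau$ and $\delta$.

Let $k$ be arbitrary, and take a $k$-CNF formula on $v$ variables. After adding fewer than $\ell$ dummy variables, we may assume $v=\ell t$. Give each cell $\ell$ variables, and identify its code words with their assignments.

We enlarge $\mathcal F_0$ to a family $\mathcal F$. Each clause involves at most $k$ cells. For every choice of code words in those cells that falsifies the clause, add the union of the chosen code words. All members of $\mathcal F$ have size at most $d=ka+1$, and $\mathcal F$ can be built in polynomial time. Its free $s$-sets are exactly the encodings of satisfying assignments.

Run the algorithm on the random matrix defined by $\mathcal F$, and stop it if it exceeds its time bound. The matrix need not be written down. Its rows are independent, so each can be generated and stored when it is first accessed, at a cost polynomial in $v$. Accept if the complement of some listed set encodes a satisfying assignment.

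An unsatisfiable formula is never accepted. For a satisfiable formula, Lemma 4.1 shows that with probability $1-o(1)$, every optimal set is $\tau$-large and its complement encodes a satisfying assignment. We then accept with probability at least 0.5. A constant number of repetitions gives bounded error.

Since $n=\mathcal O(v)$, (6) bounds the total time by
$$m^{E-\delta}v^{\mathcal O(1)}=2^{(\zeta_0+o(1))v},\qquad\zeta_0=\frac{(E-\delta)\,b\,\varphi(p)}{\ell\ln2}<\frac{E-\delta}{E-\delta/2}<1.$$
The constant $\zeta_0$ does not depend on $k$, which contradicts the hypothesis. □

## 5 Discussion, Conclusions and Future Work.

For fixed rational $\gamma$ and $\tau$, the number $E_\gamma(\tau)$ governs three quantities: the worst-case number of stable $\tau$-large sets, the best probability with which a sampler can reach each of them, and the time needed to shortlist an optimal column set. The first two statements are unconditional, and the lower bound in the third assumes randomized SETH. Without any promise on the number of rows, the exponent is $1/(1-\gamma)$.

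These results concern the rank, which is the objective of the theorems in [16]. They give no guarantee for the number of edges, whose maximization is NP-hard [14].

One gap remains. A single optimal set is a list of length one, so Theorem 4.2 also applies to finding the optimum itself. Our upper bound for that task is $\mathcal O(m^{E+1}n)$, because each candidate is evaluated against every row. We have not determined whether this evaluation can be carried out in time $m^{\max\{1,E\}+o(1)}n^{\mathcal O(1)}$.
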